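# Zeroth-Order Variance Reduction with a Learned Effective Dimension for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For an average of $n$ smooth nonconvex functions on $\mathbb R^d$, the ZO-SPIDER-Coord algorithm of Ji et al. (2019) reaches $\mathbb E\|\nabla f(x)\|^2\le\epsilon$ with $O(d\min\{n^{1/2}\epsilon^{-1},\epsilon^{-3/2}\})$ function queries. We show that, under the same assumptions and with the same constant stepsize, the leading factor $d$ can be replaced by an effective dimension $d_*\le d$. This quantity is the sum of the semi-axes of the best ellipsoid containing all normalized gradient differences, and it can stay bounded as $d$ grows, even for full-rank problems. Our algorithm, ZO-SPIDER-Ellip, is given neither the ellipsoid nor $d_*$. With $m=\min\{n,\lceil1/\epsilon\rceil\}$, it uses
$$O\big(d_*(\sqrt m+\log^2d)\,\epsilon^{-1}+dm+d^2\log^2d\big)$$
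queries in expectation. We also prove a lower bound for randomized algorithms that matches this complexity up to a constant in an explicit parameter range. It shows that $d_*$ cannot be replaced by the Hessian trace, which governs the case of a single function.

## 1. Introduction

In black-box attacks, simulation-based design and forward-only training, an optimizer sees the values of its losses but not their derivatives. A standard model for these tasks is
$$\min_{x\in\mathbb R^d}f(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where the $f_i$ are smooth and possibly nonconvex, and one query returns one exact value $f_i(x)$. The goal is an $\epsilon$-stationary point, meaning a random $x$ with $\mathbb E\|\nabla f(x)\|^2\le\epsilon$.

ZO-GD (Nesterov & Spokoiny, 2017) solves this problem with $O(dn/\epsilon)$ queries, and ZO-SGD (Ghadimi & Lan, 2013) with $O(d/\epsilon^2)$. Variance reduction improves on both. In particular, SPIDER-SZO (Fang et al., 2018) and the constant-stepsize method ZO-SPIDER-Coord (Ji et al., 2019, Theorem 3 and Corollary 3) use
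$$O\big(\min\{dn^{1/2}\epsilon^{-1},\ d\epsilon^{-3/2}\}\big)\tag{2}$$
queries. To our knowledge, (2) is still the best known guarantee under their assumptions.

A separate line of work removes the factor $d$. If the Hessian is dominated by a matrix of trace $LE$, where $L$ is the smoothness constant, then a two-point method needs only $O(E/\epsilon)$ values of $f$ (see Peng et al., 2026b). For problem (1), however, each such value costs $n$ queries, so the benefit of variance reduction is lost. Table 1 compares these results, which leave two questions.

- **Q1.** Can one algorithm have both the SPIDER dependence on $n$ and $\epsilon$ and a leading term governed by an effective dimension, without being told the geometry of the problem?
- **Q2.** Is the Hessian trace still the right notion of effective dimension for finite sums?

**Table 1.** Function query complexities, with $L,\Delta,\sigma$ of Assumption 1 treated as constants. Here $m=\min\{n,\lceil1/\epsilon\rceil\}$ and $\ell=\log_2(7d)$.

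| Algorithm | Function query complexity |
|---|---|
| ZO-GD (Nesterov & Spokoiny, 2017) | $O(dn/\epsilon)$ |
| ZO-SGD (Ghadimi & Lan, 2013) | $O(d/\epsilon^2)$ |
| Two-point method, curvature trace $LE$ (Peng et al., 2026b) | $O(En/\epsilon)$ |
| ZO-SVRG-Coord-Rand (Ji et al., 2019) | $O(dm^{2/3}/\epsilon)$ |
| SPIDER-SZO (Fang et al., 2018), ZO-SPIDER-Coord (Ji et al., 2019) | $O(d\sqrt m/\epsilon)$ |
| **ZO-SPIDER-Ellip (Corollary 1)** | $O\big(d_*(\sqrt m+\ell^2)/\epsilon+dm+d^2\ell^2\big)$ |
| **Lower bound (in the range of Theorem 2)** | $\Omega(d_*\sqrt n/\epsilon)$ |

### 1.1 Summary of Contributions

The answer to Q1 is yes. ZO-SPIDER-Ellip keeps the stepsize $1/(4L)$ and the $O(1/K)$ convergence rate of ZO-SPIDER-Coord, and replaces $d$ by $d_*$ in the leading term of both branches of (2). For example, let $n=d$, $d_*=O(1)$ and $\epsilon=d^{-3/2}$. Then (2) is $O(d^3)$ and the trace-based bound is $O(d^{5/2})$, whereas ours is $O(d^2\log^2d)$. A similar gain holds under the Polyak–Łojasiewicz (PL) condition.

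The algorithm rests on two tools. The first is an online rule for growing an ellipsoid whose sum of semi-axes stays within a factor $\sqrt3$ of the best in hindsight. The second is a recursive estimator that tracks each axis of this ellipsoid at a rate proportional to its length.

The answer to Q2 is no. We construct finite sums whose component Hessians are all dominated by one known matrix of trace at most $2L$, but which require $\Omega(\sqrt{nd}/\epsilon)$ queries. The same construction shows that our linear dependence on $d_*$ is optimal.

The improvement depends on the instance. There is no gain when $d_*$ is of order $d$, and Theorem 2 shows that none is possible there in its parameter range. The algorithm also stores a $d\times d$ matrix, and our guarantees concern queries rather than arithmetic.

### 1.2 Related Work

**Variance reduction.** The recursive estimator comes from SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018), and its constant-stepsize analysis from SpiderBoost (Wang et al., 2018). We also use the random refreshes of PAGE (Li et al., 2021) and the direction-by-direction refreshes of SEGA (Hanzely et al., 2018). Other zeroth-order variants include Liu et al. (2018) and Zhang & Tang (2026).

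**Effective dimension.** Yue et al. (2023) and Malladi et al. (2023) bound zeroth-order complexity through the Hessian spectrum. The sum of square roots of the eigenvalues already appears in the accelerated rates of Yue et al. for quadratics. Peng et al. (2026b) give tight trace-based bounds for one nonconvex function.

Known smoothness matrices are exploited in distributed first-order methods by Safaryan et al. (2021) and Li et al. (2023). Cosson et al. (2022) learn a low-dimensional gradient subspace, and the preprint arXiv:2612.46709 studies adaptation to matrix smoothness for subspace gradient descent. Our trace potential is in the spirit of full-matrix AdaGrad (Duchi et al., 2011). Nested ellipsoids are maintained for a different objective by Makarychev et al. (2022).

**Lower bounds.** Our construction is a hidden chain in the tradition of Carmon et al. (2020). Peng et al. (2026a) prove the $\sqrt n$ first-order lower bound under individual smoothness by spreading a weak signal over all components. Xia & Yuan (2026) prove $\Omega(d/\epsilon)$ for exact values of one function, as well as a stochastic bound, using separate chain and workspace variables and a simulated oracle. These devices also appear in our proof. The additional ingredient is a single high-curvature coordinate that switches the noise in all the low-curvature workspace directions.

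**Notations.** We write $\mathbb B$ for the Euclidean unit ball. For $G\succeq0$, the set $G\mathbb B$ is the ellipsoid whose semi-axes are the eigenvalues of $G$. We set $f_{\mathcal S}=|\mathcal S|^{-1}\sum_{i\in\mathcal S}f_i$ and $\ell=\log_2(7d)$. From here on, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

## 2. ZO-SPIDER-Ellip Algorithm for Nonconvex Optimization

We work under the assumptions of Ji et al. (2019).

**Assumption 1.**

1. $f(x^0)-\inf f\le\Delta$.
2. Every $\nabla f_i$ is $L$-Lipschitz.
3. $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$, where $\sigma>0$.

Item 3 is used only when the batch size $m$ is smaller than $n$. We put $\sigma_m^2=\sigma^2/m$ for $m<n$ and $\sigma_n^2=0$.

**Definition 1.** A matrix $\Lambda\succeq0$ is *admissible* if
$$\nabla f_i(x)-\nabla f_i(y)\in L\|x-y\|\,\Lambda\mathbb B\qquad\text{for all }i,x,y.$$
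The *effective dimension* is $d_*=\max\{1,\inf\operatorname{tr}\Lambda\}$, where the infimum is over admissible $\Lambda$.

Item 2 says exactly that $I$ is admissible. Thus $d_*\le d$ always holds, and Definition 1 adds no assumption. Smaller values arise in the following cases.

- If all $f_i$ depend on $x$ only through one subspace of dimension $r\ge1$, then $d_*\le r$.
- Let $f_i(x)=\phi_i(\langle a_i,x\rangle)$ with $\phi_i'$ $L$-Lipschitz and $\|a_i\|\le1$. Then $\Lambda$ is admissible whenever $\Lambda\mathbb B$ contains all the features $a_i$. Semi-axes $j^{-\alpha}$ with $\alpha>1$ give $d_*\le\alpha/(\alpha-1)$ in every dimension.
- If $-A\preceq\nabla^2f_i\preceq A\preceq LI$, then $|u^\top\nabla^2f_i\,s|\le\|A^{1/2}u\|\,\|A^{1/2}s\|\le\sqrt L\|A^{1/2}u\|\,\|s\|$. Integrating along segments and comparing support functions shows that $(A/L)^{1/2}$ is admissible.

### 2.1 ZO-SPIDER-Ellip Algorithm

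The inputs are $x^0$, $L$, an iteration count $K$, a batch size $m\le n$ and a tolerance $\epsilon$. Set
$$\eta=\frac1{4L},\qquad\delta=\frac{\sqrt\epsilon}{L\sqrt d},\qquad\beta=\frac1{d^{3/2}K},\qquad R=\lceil24\ln(4d)\rceil.$$

**Finite differences.** For a unit vector $u$, let
$$\hat\partial^\delta_u\phi(x)=\frac{\phi(x+\delta u)-\phi(x-\delta u)}{2\delta}.$$
If $\nabla\phi$ is $L$-Lipschitz, this is within $L\delta/2$ of $\langle\nabla\phi(x),u\rangle$.

In iteration $k$, write $\lambda_k=L\|x^{k+1}-x^k\|$ and $\delta_k=\beta\lambda_k/L$, and define
$$z_i=\frac{\nabla f_i(x^{k+1})-\nabla f_i(x^k)}{\lambda_k},\qquad \hat z_i(u)=\frac{\hat\partial_u^{\delta_k}f_i(x^{k+1})-\hat\partial_u^{\delta_k}f_i(x^k)}{\lambda_k}.$$
Both are set to zero if $\lambda_k=0$. The number $\hat z_i(u)$ costs four queries and satisfies
$$|\hat z_i(u)-\langle z_i,u\rangle|\le\beta.\tag{3}$$

**Learning the ellipsoid.** The algorithm maintains a matrix $G\succ0$. Given $z$ with $\|G^{-1}z\|\ge2$, an *update with $z$* replaces $G$ by
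$$G^+=(G^3+wzz^\top)^{1/3},\quad\text{where $w>0$ is the least value with }\|(G^+)^{-1}z\|=1.\tag{4}$$
Computing a whole gradient difference costs $4d$ queries, so we first screen it with a few random probes.

> **Procedure Test**
>
> 1. Draw $i\in[n]$ and $\xi_1,\dots,\xi_R\in\{\pm1\}^d$ uniformly and independently.
> 2. With $q_l=G^{-1}\xi_l$, compute $X_l=\|q_l\|\,\hat z_i(q_l/\|q_l\|)$ for $l=1,\dots,R$.
> 3. If $\frac1R\sum_lX_l^2>25$, raise an *alarm* and compute the vector $\hat z_i$ whose entries are the values of $\hat z_i(\cdot)$ on the coordinate basis. If also $\|G^{-1}\hat z_i\|\ge2$, update $G$ with $\hat z_i$.

**Tracking the gradient.** Let $\operatorname{clip}(s,c)$ be the point of $[-c,c]$ nearest to $s$. Every batch $\mathcal S$ below is a fresh uniformly random $m$-subset of $[n]$.

> **Algorithm 1: ZO-SPIDER-Ellip**
>
> Set $G=I/d$. Draw $\mathcal S$, and let $v^0$ be the vector of coordinate-wise differences $\hat\partial^\delta f_{\mathcal S}(x^0)$.
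>
> For $k=0,\dots,K-1$:
>
> 1. Set $x^{k+1}=x^k-\eta v^k$.
> 2. Set $t=0$ and $t_k=\ell(1+\|v^k\|^2/\epsilon)$. While $t<t_k$, add $1/(\operatorname{tr}G+d^2/K)$ to $t$ and then run Test.
> 3. Set $G_k=G$, with eigendecomposition $\sum_jg_ju_ju_j^\top$, and draw $\mathcal S$. Independently for each $j$, do the following.
>    - With probability $p_j=g_j/(g_j+\sqrt m)$, *refresh* by setting $\langle v^{k+1},u_j\rangle=\hat\partial^\delta_{u_j}f_{\mathcal S}(x^{k+1})$.
>    - Otherwise, draw $N_j\sim\mathrm{Poisson}(b_j)$ with $b_j=100\sqrt m\,g_j$, draw independent uniform indices $i_1,\dots,i_{N_j}$, and set
>    $$\langle v^{k+1},u_j\rangle=\langle v^k,u_j\rangle+\frac{\lambda_k}{b_j}\sum_{l=1}^{N_j}\operatorname{clip}\big(\hat z_{i_l}(u_j),10g_j\big).\tag{5}$$
>
> Output $x^\zeta$, with $\zeta$ uniform on $\{0,\dots,K-1\}$.

ZO-SPIDER-Coord spends about $\sqrt m$ queries per iteration on every coordinate. Step 3 spends about $\sqrt m\,g_j$ on axis $j$, so short axes are rarely touched. Clipping limits the damage from components that the ellipsoid does not yet cover.

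### 2.2 Convergence and Complexity Analysis

The first lemma shows that the learned ellipsoid is never much larger than the best one.

**Lemma 1.** *Under Assumption 1, in every run of Algorithm 1 we have $G\succeq I/d$ and $1\le\operatorname{tr}G\le7d_*$ at all times, and at most $d\ell$ updates occur.*

The second shows that the estimator is accurate even while $G$ is being learned.

**Lemma 2.** *Under Assumption 1, the quantity $V=\sum_{k<K}\mathbb E\|v^k\|^2$ is finite, and*
$$\sum_{k<K}\mathbb E\|v^k-\nabla f(x^k)\|^2\le\frac V2+K(16\sigma_m^2+5\epsilon).$$

Together they give the main result.

**Theorem 1.** *Let Assumption 1 hold. For any $K\ge1$, $m\in[n]$ and $\epsilon>0$, the output of Algorithm 1 satisfies*
$$\mathbb E\|\nabla f(x^\zeta)\|^2\le\Gamma:=\frac{8L\Delta}K+16\sigma_m^2+5\epsilon,$$
*and the expected number of function queries is*
$$O\Big(dm+d_*\sqrt m\,K+\ell^2(d_*K+d^2)\frac\Gamma\epsilon\Big).$$

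Taking $m=\min\{n,K\}$ and $\epsilon=1/K$ gives $\Gamma\le(8L\Delta+16\sigma^2+5)/K$. This is the convergence rate of ZO-SPIDER-Coord, obtained from the same inputs. In terms of the target accuracy, we have the following bound.

**Corollary 1.** *Let Assumption 1 hold. Run Algorithm 1 with tolerance $\epsilon/29$, $K=\lceil29L\Delta/\epsilon\rceil$ and $m=\min\{n,\lceil29\sigma^2/\epsilon\rceil\}$. Then the output is $\epsilon$-stationary, and the expected number of queries is*
$$O\Big(d_*(\sqrt m+\ell^2)\frac{L\Delta}\epsilon+dm+d^2\ell^2\Big).\tag{6}$$

For $m\ge\ell^4$, the leading term of (6) has no logarithmic factor and improves (2) by the factor $d/d_*$.

The other terms need never make the result worse than (2). If the query count exceeds (2), one can abort and run ZO-SPIDER-Coord instead. The expected squared gradient norm is then at most $2\epsilon$, and the expected cost is of the order of the smaller of (2) and (6).

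### 2.3 ZO-SPIDER-Ellip under the PL Condition

Restarting the algorithm gives linear convergence on gradient dominated functions.

**Corollary 2.** *Let items 1 and 2 of Assumption 1 hold, and suppose that $f(x)-\inf f\le\gamma\|\nabla f(x)\|^2$ for all $x$. For $\epsilon\le\Delta/2$, restarts of Algorithm 1 reach $\mathbb Ef(x)-\inf f\le\epsilon$ with an expected number of queries*
$$O\Big(\big(d_*(\sqrt n+\ell^2)L\gamma+dn+d^2\ell^2\big)\log\frac\Delta\epsilon\Big).$$

In Theorem 4 of Ji et al. (2019), which does not use restarts, the term $\sqrt n\,\gamma$ is multiplied by $d$ rather than $d_*$.

## 3. Optimality of the Effective Dimension

The next theorem allows arbitrary adaptive queries and arbitrary outputs. The matrix $A$ is known to the algorithm, and no variance bound is prescribed.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\max\{1,d/\sqrt n\}\le D\le d$ and*
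$$A=L\operatorname{diag}\big(1,D^2/d^2,\dots,D^2/d^2\big).$$
*Suppose that*
$$1\le T:=\Big\lfloor\frac{cDL\Delta}{d\sqrt n\,\epsilon}\Big\rfloor\le\frac{cd}{\ln(2nd)}.$$
*Consider the $C^\infty$ finite sums with $f(0)-\inf f\le\Delta$ and $-A\preceq\nabla^2f_i\preceq A$ for all $i$. Any randomized algorithm that returns an $\epsilon$-stationary point on all of them makes*
$$\Omega\big(D\sqrt n\,L\Delta/\epsilon\big)$$
*queries in expectation on at least one of them.*

These instances have $d_*\le D+1$. If $n\ge d\ell^2$, then (6) with $m=n$ is $O(D\sqrt nL\Delta/\epsilon)$ on this class, because $T\ge1$. Algorithm 1 is then optimal up to a constant, even among algorithms that know $A$. If also $n\ge d^2$, this covers every $D\in[1,d]$.

To answer Q2, take $D=\sqrt d$ and $n\ge d$. Then $\operatorname{tr}A\le2L$, yet $\Omega(\sqrt{nd}\,L\Delta/\epsilon)$ queries are necessary. For large $T$, this rules out replacing $d_*$ by $\operatorname{tr}(A)/L$ in (6).

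## 4. Conclusion

The leading term of zeroth-order variance reduction can be governed by the effective dimension $d_*$, and the relevant geometry can be learned from function values during the run. The resulting bound is optimal in the range described in Section 3. We have not determined whether the additive term $d^2\ell^2$ is necessary when $n\ll d$, and our lower bound covers only the finite-sum branch.

# Supplementary Materials: Technical Proofs

## A. Proofs for ZO-SPIDER-Ellip

### A.1 Auxiliary Lemmas

We use two published facts.

- **Löwner–Heinz inequality** (Bhatia, 1997, Chapter V). If $0\prec X\preceq Y$ and $0\le\alpha\le1$, then $X^\alpha\preceq Y^\alpha$ and $Y^{-\alpha}\preceq X^{-\alpha}$.
- **Sign projections** (Achlioptas, 2003, with distortion $1/2$). For a fixed vector $y$ and independent uniform sign vectors $\xi_1,\dots,\xi_R$, the average $\frac1R\sum_l\langle\xi_l,y\rangle^2$ lies in $[\frac12\|y\|^2,\frac32\|y\|^2]$ with probability at least $1-2e^{-R/24}$.

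**Lemma 3.** *The update (4) is well defined and has the following properties.*

1. *$G^+\succeq G$ and $G^+\mathbb B\supseteq G\mathbb B$.*
2. *$\det G^+\ge2\det G$.*
3. *$\operatorname{dist}(z,G\mathbb B)\le\operatorname{tr}G^+-\operatorname{tr}G$.*
4. *If $G$ is obtained from $I/d$ by updates with vectors in $B\mathbb B$, where $B\succeq I/d$, then $\operatorname{tr}G\le\sqrt3\operatorname{tr}B$.*

*Proof.* Put $C_s=G^3+szz^\top$ and $Q(s)=z^\top C_s^{-2/3}z$. The function $Q$ is continuous and $Q(0)\ge4$. Since $z^\top C_s^{-1}z\le1/s$, Jensen's inequality gives $Q(s)\le\|z\|^{2/3}s^{-2/3}$. Hence there is a least $w$ with $Q(w)=1$, and $Q\ge1$ on $[0,w]$.

(1) Apply the Löwner–Heinz inequality to $C_0\preceq C_w$. The exponent $1/3$ gives $G\preceq G^+$. The exponent $2/3$ gives $(G^+)^{-2}\preceq G^{-2}$, which is the inclusion.

(2) Let $\mu=1+wz^\top C_0^{-1}z=\det C_w/\det C_0$. Then $C_w\preceq\mu C_0$, so $4\le Q(0)\le\mu^{2/3}Q(w)=\mu^{2/3}$. Thus $\det G^+/\det G=\mu^{1/3}\ge2$.

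(3) Write $z=G^+y$ with $\|y\|=1$. Since $G^+-G\succeq0$, we have $\|z-Gy\|\le\|G^+-G\|\le\operatorname{tr}(G^+-G)$.

(4) We have $\frac d{ds}\operatorname{tr}C_s^{1/3}=Q(s)/3$, so an update increases the trace by at least $w/3$. The initial trace is $1$, so the weights of all updates sum to at most $3(\operatorname{tr}G-1)$. From $G^3=d^{-3}I+\sum wzz^\top$ we obtain
$$\operatorname{tr}(B^{-2}G^3)\le1+\sum w\le3\operatorname{tr}G.$$
Work in an eigenbasis of $B$. Jensen's inequality gives $(G_{jj})^3\le(G^3)_{jj}$, and Hölder's inequality then gives
$$\operatorname{tr}G\le\Big(\sum_j\frac{(G_{jj})^3}{B_{jj}^2}\Big)^{1/3}\Big(\sum_jB_{jj}\Big)^{2/3}\le(3\operatorname{tr}G)^{1/3}(\operatorname{tr}B)^{2/3}.$$
Rearranging proves the claim. ∎

In particular, $G\succeq I/d$ throughout the run. For any orthonormal basis $(u_j)$, it follows from (3) that the vector $\hat z_i=\sum_j\hat z_i(u_j)u_j$ satisfies
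$$\|\hat z_i-z_i\|\le\frac1{dK},\qquad\|G^{-1}(\hat z_i-z_i)\|\le1.\tag{7}$$

**Lemma 4.** *Condition on the history before a call to Test and on its index $i$. With probability at least $1-1/(2d)$, both of the following hold: if $z_i\notin9G\mathbb B$ then an alarm is raised, and if an alarm is raised then $G$ is updated.*

*Proof.* Let $N=\|G^{-1}z_i\|$ and $\hat N=(\frac1R\sum_lX_l^2)^{1/2}$. Since $\|q_l\|\le d^{3/2}$, (3) gives $|X_l-\langle\xi_l,G^{-1}z_i\rangle|\le1$. By the bound on sign projections, with probability at least $1-1/(2d)$,
$$N/\sqrt2-1\le\hat N\le\sqrt{3/2}\,N+1.$$
On this event, $N>9$ implies $\hat N>5$, which is an alarm. Also, $\hat N>5$ implies $N>3$, and then $\|G^{-1}\hat z_i\|>2$ by (7). ∎

### A.2 Proof of Lemma 1

Let $\Lambda$ be admissible and set $B=2(\Lambda+I/d)$. Since $z_i\in\Lambda\mathbb B$, we have $\|B^{-1}z_i\|\le1/2$. By (7), $\|B^{-1}(\hat z_i-z_i)\|\le1/2$. Every update vector therefore lies in $B\mathbb B$, and Lemma 3(4) gives $\operatorname{tr}G\le2\sqrt3(\operatorname{tr}\Lambda+1)$. Taking the infimum over $\Lambda$ yields $\operatorname{tr}G\le4\sqrt3\,d_*\le7d_*$.

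After $U$ updates, Lemma 3(2) and the AM–GM inequality give
$$2^U\le\det(dG)\le(\operatorname{tr}G)^d\le(7d)^d.$$
Hence $U\le d\ell$. ∎

### A.3 Proof of Lemma 2

Note that $\lambda_k=\|v^k\|/4$. By Lemma 1, each while loop terminates and the Poisson means are bounded. A refreshed coordinate of $v^{k+1}$ has absolute value at most $\max_i\|\nabla f_i(x^{k+1})\|+L\delta$, and any other coordinate has absolute value at most $(1+N_j)\|v^k\|$. By induction, all $x^k$ and $v^k$ have finite second moments. In particular, $V<\infty$.

**Step 1: uncovered components are rare.** For iteration $k$, define
$$\pi_k=\frac1n\#\{i:z_i\notin9G_k\mathbb B\},\qquad\rho_k=\frac1n\sum_i\operatorname{dist}(z_i,9G_k\mathbb B).$$
We claim that
$$\mathbb E\sum_{k<K}\|v^k\|^2\pi_k\le\frac{2\epsilon K}d,\qquad\mathbb E\Big(\sum_{k<K}\|v^k\|\rho_k\Big)^2\le2\epsilon.\tag{8}$$

Number all the tests of the run by $a=1,2,\dots$. Let $\mathcal F_a$ be the history and $G_{(a)}$ the matrix just before test $a$. Define $\pi_{(a)}$ and $\rho_{(a)}$ as above, using $G_{(a)}$ and the vectors $z_i$ of the current iteration. After the last test, freeze the matrix and set both quantities to zero. Put $y_a=\rho_{(a)}/\operatorname{tr}G_{(a)}$, which is $\mathcal F_a$-measurable.

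The ellipsoids are nested, so $\pi_k\le\pi_{(a)}$ and $\rho_k\le\rho_{(a)}$ for every test $a$ of iteration $k$. The increments $1/(\operatorname{tr}G_{(a)}+d^2/K)$ of these tests sum to at least $t_k$. Therefore
$$\sum_kt_k\pi_k\le\frac K{d^2}\sum_a\pi_{(a)},\qquad\sum_kt_k\rho_k\le\sum_ay_a.\tag{9}$$

By Lemma 4, test $a$ performs an update with conditional probability at least $\pi_{(a)}/2$. Lemma 1 then gives $\mathbb E\sum_a\pi_{(a)}\le2d\ell$. Combining this with (9) and $\|v^k\|^2\le\epsilon t_k/\ell$ proves the first part of (8).

For the second part, suppose that test $a$ performs an update with index $i$. By (7) and Lemma 3(3),
$$\operatorname{dist}(z_i,9G_{(a)}\mathbb B)\le\operatorname{dist}(\hat z_i,G_{(a)}\mathbb B)\le\operatorname{tr}G_{(a+1)}-\operatorname{tr}G_{(a)}.$$
The left side is also at most $\|z_i\|\le1\le\operatorname{tr}G_{(a)}$. Every index with a nonzero left side causes an update with probability at least $1/2$ when it is drawn. Since $s\le\log_2(1+s)$ on $[0,1]$, it follows that
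$$y_a\le2\,\mathbb E\Big[\log_2\frac{\operatorname{tr}G_{(a+1)}}{\operatorname{tr}G_{(a)}}\,\Big|\,\mathcal F_a\Big].$$
These logarithms are nonnegative and sum to at most $\ell$. Hence $\mathbb E[\sum_{a'\ge a}y_{a'}\mid\mathcal F_a]\le2\ell$ for every $a$, and
$$\mathbb E\Big(\sum_ay_a\Big)^2\le2\,\mathbb E\sum_ay_a\sum_{a'\ge a}y_{a'}\le4\ell\,\mathbb E\sum_ay_a\le8\ell^2.$$
Combining this with (9) and $\|v^k\|\le\sqrt\epsilon\,t_k/(2\ell)$ proves the second part of (8).

**Step 2: separating noise from bias.** Let $\mathbb E_k$ denote expectation given the history just before step 3 of iteration $k$. Put
$$c_i=\sum_j\operatorname{clip}(\hat z_i(u_j),10g_j)\,u_j.$$
This is the Euclidean projection of $\hat z_i=\sum_j\hat z_i(u_j)u_j$ onto a box containing $10G_k\mathbb B$. Write $\bar c$ and $\bar z$ for the averages of $c_i$ and $z_i$ over $i$.

If $z_i\in9G_k\mathbb B$, then (7) gives $c_i=\hat z_i$ and $\|G_k^{-1}c_i\|^2\le100$. For every $i$, we have $\|G_k^{-1}c_i\|^2\le100d$. These two bounds give the first inequality below, and nonexpansiveness of the projection gives the second:
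$$\frac1n\sum_i\|G_k^{-1}c_i\|^2\le100(1+d\pi_k),\qquad\|\bar c-\bar z\|\le\rho_k+\frac1{dK}.\tag{10}$$

For the analysis, generate both alternatives of step 3 for every axis, independently of the refresh decisions. The increments in (5) form a vector $\lambda_k\bar c+\chi$. Writing a subscript $j$ for the coordinate along $u_j$, the compound Poisson formulas give
$$\mathbb E_k\chi=0,\qquad\mathbb E_k\chi_j^2=\frac{\lambda_k^2}{b_j}\cdot\frac1n\sum_i\langle c_i,u_j\rangle^2.\tag{11}$$
The refreshed values form a vector $\nabla f(x^{k+1})+\omega$. The sampling error has second moment at most $\sigma_m^2$, and the finite-difference error has squared norm at most $dL^2\delta^2/4=\epsilon/4$. Hence
$$\mathbb E_k\|\omega\|^2\le\nu:=2\sigma_m^2+\epsilon/2.$$

Let $P$ be the orthogonal projector onto the axes that are not refreshed. Since $\nabla f(x^{k+1})-\nabla f(x^k)=\lambda_k\bar z$, we have $v^k-\nabla f(x^k)=e^k+h^k$, where
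$$e^0=0,\qquad e^{k+1}=P(e^k+\chi)+(I-P)\omega,$$
$$h^0=v^0-\nabla f(x^0),\qquad h^{k+1}=P\big(h^k+\lambda_k(\bar c-\bar z)\big).$$

**Step 3: the bias.** By (10), for every $k\le K$,
$$\|h^k\|\le\|h^0\|+\frac14\sum_{s<K}\|v^s\|\rho_s+\frac1{4K}\sum_{s<K}\|v^s\|.$$
We have $\mathbb E\|h^0\|^2\le\nu$. Using (8) and the Cauchy–Schwarz inequality, we get
$$\mathbb E\|h^k\|^2\le3\nu+\frac{3\epsilon}8+\frac{3V}{16K}.\tag{12}$$
In particular, $e^k$ also has a finite second moment.

**Step 4: the noise.** Along axis $j$,
$$\mathbb E_k(e_j^{k+1})^2=(1-p_j)\big((e_j^k)^2+\mathbb E_k\chi_j^2\big)+p_j\,\mathbb E_k\omega_j^2.$$
Divide by $p_j$, noting that $1/p_j=1+\sqrt m/g_j$ and $(1-p_j)/p_j=\sqrt m/g_j$. Summing over $j$ and using (10) and (11) gives
$$\mathbb E_k\Big[\|e^{k+1}\|^2+\sqrt m\,\langle e^{k+1},G_k^{-1}e^{k+1}\rangle\Big]\le\sqrt m\,\langle e^k,G_k^{-1}e^k\rangle+\frac{\|v^k\|^2}{16}(1+d\pi_k)+\nu.$$
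By Lemma 3(1), $G_k^{-1}\preceq G_{k-1}^{-1}$ in every run. The quadratic forms therefore telescope after taking expectations, even though the axes change. Since $e^0=0$, (8) yields
$$\sum_{k<K}\mathbb E\|e^k\|^2\le\frac V{16}+\frac{\epsilon K}8+K\nu.\tag{13}$$

Finally, (12), (13) and $\|e+h\|^2\le2\|e\|^2+2\|h\|^2$ give
$$\sum_{k<K}\mathbb E\|v^k-\nabla f(x^k)\|^2\le\frac V2+K(8\nu+\epsilon)=\frac V2+K(16\sigma_m^2+5\epsilon).\qquad∎$$

### A.4 Proof of Theorem 1

Smoothness and $\eta=1/(4L)$ give
$$f(x^{k+1})\le f(x^k)-\frac1{8L}\Big(\|\nabla f(x^k)\|^2+\frac34\|v^k\|^2-\|v^k-\nabla f(x^k)\|^2\Big).$$
Summing over $k$ and applying Lemma 2, we obtain
$$\sum_{k<K}\mathbb E\|\nabla f(x^k)\|^2+\frac V4\le K\Gamma.$$
This proves the convergence bound, and also shows that $V\le4K\Gamma$.

It remains to count queries. Initialization costs $2dm$. The conditional expected cost of step 3 is at most
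$$\sum_j(2mp_j+4b_j)\le402\sqrt m\operatorname{tr}G_k=O(d_*\sqrt m).$$

Iteration $k$ runs at most $1+t_k(7d_*+d^2/K)$ tests. Since $\mathbb E\sum_kt_k=\ell(K+V/\epsilon)$ and $\Gamma\ge5\epsilon$, the expected number of tests is $O(\ell(d_*K+d^2)\Gamma/\epsilon)$.

The probes of one test cost $4R=O(\ell)$ queries. By Lemma 4, alarms that do not lead to an update add at most $4d/(2d)=2$ queries per test in conditional expectation. By Lemma 1, alarms that lead to an update cost at most $4d^2\ell$ in total. Adding these contributions proves the theorem. ∎

### A.5 Proofs of Corollaries 1 and 2

For Corollary 1, the chosen parameters give $\Gamma\le(8+16+5)\epsilon/29=\epsilon$. Substituting into Theorem 1 gives (6). Rounding $K$ upward adds $O(d_*(\sqrt m+\ell^2))$ queries, which the last two terms of (6) absorb.

For Corollary 2, run stages $s=0,\dots,\lceil\log_2(\Delta/\epsilon)\rceil-1$, each started at the previous output. Stage $s$ uses $m=n$, $K=\lceil32L\gamma\rceil$ and tolerance $\epsilon_s=2^{-s}\Delta/(20\gamma)$.

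Suppose that the expected gap at the start of stage $s$ is at most $2^{-s}\Delta$. Algorithm 1 does not use the gap as an input, so Theorem 1 applies conditionally with the actual gap in place of $\Delta$. It gives
$$\mathbb E\Gamma\le2^{-s}\Delta/(2\gamma)=10\epsilon_s.$$
By the PL inequality, the expected gap after the stage is at most $2^{-s-1}\Delta$. The query bound is affine in $\Gamma$, so each stage has expected cost $O(d_*(\sqrt n+\ell^2)L\gamma+dn+d^2\ell^2)$. ∎

## B. Proof for the Lower Bound

The notation introduced in this appendix is local to it.

### B.1 The Hard Instance

Put $Y=d/D\in[1,\sqrt n]$, $\kappa=1/300$, $p=\lfloor d/2\rfloor$ and $r=\lceil C_1\ln(2nd)\rceil$, where $C_1$ is a large absolute constant. For small enough $c$, the hypothesis on $T$ gives $1+p+rT\le d$. We use the variables
$$x=(\tau,y,w_1,\dots,w_T)\in\mathbb R\times\mathbb R^p\times(\mathbb R^r)^T$$
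and ignore the remaining coordinates.

Fix $C^\infty$ functions $\psi,q,\varphi$ on $\mathbb R$ with the following properties.

- $\psi$ is nonincreasing, equals $1$ on $(-\infty,\frac14]$, vanishes on $[\frac12,\infty)$, and has $|\psi'|\le6$.
- $q$ is nonincreasing, is constant on $(-\infty,\frac1{16}]$, vanishes on $[3,\infty)$, and has $q'\le-2$ on $[\frac18,2]$.
- $|\varphi'|\le1$, with $\varphi'=-1$ on $(-\infty,-1]$ and $\varphi'=1$ on $[0,\infty)$.

Independently for $i\in[n]$ and $t\in[T]$, draw uniform unit vectors $\theta_t\in\mathbb R^r$ and Gaussian vectors $a_{it}\sim N(0,\frac npI_p)$. Let $\bar a_t=\frac1n\sum_ia_{it}$, and define
$$W_t=\|w_t-\theta_t\|,\qquad E_t=\|y-\bar a_t\|,\qquad o_t=\psi(2W_t),$$
$$J_t=1-\big(1-\psi(W_t)\big)\big(1-\psi(W_{t+1})\big)\big(1-o_{t-1}\psi(E_t)\big),$$
with the conventions $o_0=1$ and $\psi(W_{T+1})=0$. Let $\Pi(y)=\psi(\|y\|/(40Y))\,y$. The components are
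$$F_i(x)=H(x)-\kappa\sum_{t=1}^T\psi(|\tau-t|)\langle a_{it},\Pi(y)\rangle,\tag{14}$$
where
$$H(x)=\varphi(\tau)+\frac\kappa2\|y\|^2+\frac12\sum_t\|w_t\|^2-S(x),\qquad S(x)=\sum_{t=1}^T\big[q(W_t)J_t+o_{t-1}q(t-\tau)\big].$$
Their average $F$ is (14) with $\bar a_t$ in place of $a_{it}$.

Informally, $\tau$ selects a stage $t$. Moving $y$ close to $\bar a_t$ reveals $\theta_t$, and moving $w_t$ close to $\theta_t$ advances $\tau$. Locating $\bar a_t$ takes on the order of $np$ queries.

Call the instance *regular* if $\|a_{it}\|\le2\sqrt n$, $\|\bar a_t\|\le2$ and $\|\bar a_s-\bar a_t\|>1$ for all $i$, $t$ and $s\ne t$. By chi-square tail bounds, this fails with probability at most $(nT+T+T^2)e^{-\Omega(p)}$. Since $d\ge\ln(2nd)/c$, this probability is at most $1/8$ for small $c$.

### B.2 Auxiliary Lemmas

**Lemma 5.** *There is an absolute constant $C_0$ such that every regular instance satisfies $F(0)-\inf F\le C_0T$ and*
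$$\pm\nabla^2F_i\preceq C_0\sqrt n\operatorname{diag}(Y,Y^{-1},\dots,Y^{-1}).$$

*Proof.* We have $0\le S\le2q(0)T$, $\|\Pi(y)\|\le\|y\|$ and $\sum_t\psi(|\tau-t|)\le1$. Hence $F(0)\le\varphi(0)$ and
$$F\ge\min\varphi-2q(0)T+\kappa\big(\tfrac12\|y\|^2-2\|y\|\big)\ge\varphi(0)-1-2q(0)T-2\kappa.$$
This proves the bound on the gap.

Each radial factor in $S$ is constant near its center and outside a bounded ball. Each summand of $S$ is therefore smooth, with Hessian of norm $O(1)$. A block $w_t$ enters at most three summands. Near any point, $\tau$ affects at most four summands, and $y$ affects at most one because the $\bar a_t$ are more than $1$ apart. It follows that $\|\nabla^2H\|=O(1)$.

The map $\Pi$ satisfies $\|\Pi\|\le20Y$. Its Jacobian has norm at most $4$, and its second derivative has norm $O(1/Y)$. At any point, at most one term of the sum in (14) has nonzero derivatives. The second derivative of that sum in a direction $(\dot\tau,\dot y)$ is thus bounded in absolute value by
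$$O(\sqrt n)\big(Y\dot\tau^2+|\dot\tau|\,\|\dot y\|+\|\dot y\|^2/Y\big)=O(\sqrt n)\big(Y\dot\tau^2+\|\dot y\|^2/Y\big).$$
Since $1\le Y\le\sqrt n$, the claimed bound also absorbs $\nabla^2H$. ∎

**Lemma 6.** *On a regular instance, $\|\nabla F(x)\|\le\kappa/4$ implies $W_T\le1/4$.*

*Proof.* Let $\|\nabla F(x)\|\le\kappa/4$. View $S$ as a function of $\tau$ and the distances $W_t,E_t$. All of $q(W_t)$, $J_t$ and $o_t$ are nonnegative and nonincreasing in each distance. We first show that
$$J_t=1\quad\Longrightarrow\quad W_t\le1/8.\tag{15}$$
Suppose that $J_t=1$ and $W_t>1/8$. Then $\mu:=-\partial S/\partial W_t\ge-q'(W_t)\ge0$, so $W_t+\mu\ge2$. The vector
$$\nabla_{w_t}F=\theta_t+(W_t+\mu)\frac{w_t-\theta_t}{W_t}$$
has norm at least $1$, a contradiction. This proves (15).

If $W_t\le1/4$, then $J_t=1$, and also $J_{t-1}=1$ when $t\ge2$. By (15), the indices with $W_t\le1/4$ form an initial segment of $[T]$, and each of them has $W_t\le1/8$. Suppose that $W_T>1/4$, and let $s$ be the first index outside this segment. Then $o_t=1$ for $t<s$ and $o_t=0$ for $t\ge s$.

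If $\|y\|>9$, then $S$ is locally independent of $y$, and $\|\nabla_yF\|\ge\kappa(9-4\cdot2)=\kappa$. Hence $\|y\|\le9$, and $\Pi$ is the identity near $y$.

Next,
$$\partial_\tau H=\varphi'(\tau)+\sum_{t\le s}q'(t-\tau).$$
This equals $1$ for $\tau\ge s$. It is at most $-1$ for $\tau\le s-\frac18$, because $\varphi'=-1$ on $(-\infty,-1]$ and the intervals $[t-2,t-\frac18]$ with $1\le t\le s$ cover $[-1,s-\frac18]$. The remaining term of $F$ contributes at most $6\cdot2\cdot9\,\kappa<\frac12$ to $|\partial_\tau F|$. Therefore $|\tau-s|<\frac18$.

Finally, $\partial J_t/\partial E_t=0$ for $t<s$ because $\psi(W_t)=1$, and for $t>s$ because $o_{t-1}=0$. Consequently
$$\nabla_yF=(\kappa+\mu')(y-\bar a_s)\quad\text{for some }\mu'\ge0.$$
Thus $E_s\le1/4$, which together with $o_{s-1}=1$ gives $J_s=1$. By (15), $W_s\le1/8$, contradicting the choice of $s$. ∎

**Lemma 7.** *Suppose an algorithm makes fewer than $Tnp/2$ value queries to the $F_i$. With probability at least $7/8$ over the instance and the algorithm, its output has $W_T\ge1/2$.*

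*Proof.* Fix the random seed of the algorithm. We run it against a simulated oracle that keeps a record of exposed information.

Charge each query to the index in $[T]$ nearest to its coordinate $\tau$, breaking ties downward. The *frontier* $t$ is the least index that has been charged fewer than $np/2$ times so far. It always exists, by the query budget, and it never decreases.

Before each query and before the output, expose $\theta_s$ and all $a_{is}$ for every $s<t$. For a query $(i,x)$ charged to $s'$, also expose the number $\langle a_{is'},\Pi(y)\rangle$. Answer the query using (14), with $J_s$, $o_s$ and $\psi(W_s)$ replaced by zero for all $s\ge t$. This answer depends only on the record.

Call a point *safe* if $E_t\ge1/2$ and $W_s\ge1/2$ for all $s\ge t$. At a safe point, all the replaced quantities really are zero, so the simulated answer equals $F_i(x)$.

Now condition on the record before a query or the output. This determines the point and the frontier. Each $\theta_s$ with $s\ge t$ is still uniform. The event $W_s<1/2$ forces $w_s\ne0$ and $\langle\theta_s,w_s/\|w_s\|\rangle>\sqrt3/2$, so it has probability $e^{-\Omega(r)}$ by concentration on the sphere.

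All the exposed information about the Gaussians consists of adaptively chosen linear measurements of individual vectors. By successive Gaussian conditioning, $a_{1t},\dots,a_{nt}$ remain independent Gaussians with covariances $\frac npP_i$, where the $P_i$ are orthogonal projectors. Fewer than $np/2$ measurements concern the frontier, so $\sum_i\operatorname{tr}P_i\ge np/2$. The conditional covariance $\Sigma=\frac1{np}\sum_iP_i$ of $\bar a_t$ therefore satisfies
$$0\preceq p\Sigma\preceq I,\qquad\operatorname{tr}(p\Sigma)\ge p/2.$$
Whatever the conditional mean is, the Gaussian integral gives $\mathbb Ee^{-pE_t^2/2}\le\det(I+p\Sigma)^{-1/2}$. Since $1+s\ge2^s$ on $[0,1]$, Markov's inequality gives
$$\Pr(E_t<\tfrac12)\le e^{p/8}\det(I+p\Sigma)^{-1/2}\le e^{p/8}2^{-p/4}\le e^{-p/25}.$$

By a union bound, some query or the output is unsafe with probability at most
$$(Tnp/2+1)\big(e^{-p/25}+Te^{-\Omega(r)}\big).$$
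This is at most $1/8$ when $C_1$ is large and $c$ is small. On the complementary event, the simulated and true runs coincide, and the output has $W_T\ge1/2$. ∎

### B.3 Proof of Theorem 2

Set $\alpha=8\sqrt\epsilon/\kappa$, $\lambda=C_0\alpha\sqrt n\,Y/L$ and $f_i(x)=\alpha\lambda F_i(x/\lambda)$. On a regular instance, Lemma 5 gives
$$\pm\nabla^2f_i\preceq L\operatorname{diag}(1,Y^{-2},\dots,Y^{-2})=A$$
and
$$f(0)-\inf f\le C_0\alpha\lambda T=O\Big(\frac{\epsilon\sqrt n\,d\,T}{DL}\Big).$$
The last quantity is at most $\Delta$ for small $c$, so regular instances belong to the class. By Lemma 6, $\|\nabla f(x)\|^2>4\epsilon$ whenever $x/\lambda$ has $W_T>1/4$.

Let $Q=\lceil Tnp/2\rceil-1$. Suppose that an algorithm returns an $\epsilon$-stationary point with at most $Q/4$ expected queries on every instance in the class. Truncate it at $Q$ queries, with output $0$ if it has not finished. By two applications of Markov's inequality, on each regular instance the truncated algorithm returns a point with $\|\nabla f\|^2>4\epsilon$ with probability at most $1/2$.

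On the other hand, by Lemma 7 and the bound on irregular instances, with probability at least $3/4$ the instance is regular and the output has $\|\nabla f\|^2>4\epsilon$. This is a contradiction. The expected cost on some instance therefore exceeds
$$Q/4=\Omega(ndT)=\Omega\big(D\sqrt n\,L\Delta/\epsilon\big).\qquad∎$$
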